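\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\br}{\mathbf{r}}

\title{A Short Proof for the Two Equilibria of the\\
Distance-Reciprocity Balanced Game on Large Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Chen introduced the \emph{Distance-Reciprocity Balanced (DRB)} game to explain why a social network would settle at the critical exponent of Kleinberg's small-world model. The game is played on a $k$-dimensional torus, with a discrete strategy set and with individual tradeoff exponents in a fixed compact range of positive numbers. Their main theorem says that, on a sufficiently large torus, the only pure Nash equilibria are the navigable small world and the random network, and that best responses can lead to the former from every profile except the latter. In this paper, we prove this theorem in about a page, from H\"older's inequality and the growth of the harmonic series. The key step is a single sufficient condition for the critical exponent to be a node's unique best response, and one grid neighbor with a non-zero strategy is enough to meet it. Under the same assumptions, our argument also gives short proofs of the results on collusion and random perturbation, and it lowers the bound on the synchronous convergence time from linear to polylogarithmic in the side length of the torus.
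\end{abstract}

\section{Introduction}

The letter-forwarding experiment of Milgram~\cite{Milgram} suggested that strangers are joined by short chains of acquaintances, and that people are able to find such chains. Watts and Strogatz~\cite{WS} accounted for the existence of short chains by placing random long-range links on a lattice. Kleinberg~\cite{Kleinberg} asked when the chains can be found. In his model, a node of a $k$-dimensional grid of side $n$ links to a node at distance $d$ with probability proportional to $d^{-r}$. Greedy routing then takes $O(\log^2 n)$ expected steps if $r=k$, and polynomially many steps for every other fixed $r$.

Why should a network choose $r=k$? Yang and Chen~\cite{YC15,YC} gave a game-theoretic answer. In their DRB game, every node $u$ selects its own exponent $r_u$, and is rewarded for links that are both long and likely to be returned. Their main theorem states that for sufficiently large $n$ the game has exactly two pure Nash equilibria: the navigable small world, where all nodes play $k$, and the random network, where all nodes play $0$. Moreover, the first can be reached by best responses from any profile other than the second.

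The proof in~\cite[Appendices A--C]{YC}, which is the only one we know of, is a long case analysis. It sorts the opponents of a node by their strategies, and estimates the payoff from each class under each type of deviation. When all strategies are below $k$, it needs a second round of estimates, based on the largest and the smallest positive strategy in the profile.

In this paper, we treat all opponents at once. Whatever they play, their probabilities of linking to a given node add up to at most a polylogarithm of $n$. H\"older's inequality turns this one fact into a comparison between strategy $k$ and all smaller strategies, while the larger strategies simply lose too much distance. It follows that \emph{a node with any non-zero grid neighbor has $k$ as its unique best response}. The main theorem is then a consequence of the grid being connected.

Our contributions, all for sufficiently large $n$ and the model constants fixed in Section~\ref{sec:game}, are these:
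(a) we give a short, self-contained proof of the main theorem, for every dimension, the whole unbounded strategy set and heterogeneous players (Lemma~\ref{lem:key} and Theorem~\ref{thm:main});
(b) we derive the stability results of~\cite{YC} from the same estimates, merging its two perturbation theorems into one that also covers $k=1$; and
(c) we show that synchronous best responses converge from any non-zero profile in $(\ln n)^{O(1)}$ steps, where the previous bound was $k\lfloor n/2\rfloor$.

\para{Additional related work.}
The conference paper~\cite{YC15} introduced the game, and the exclusion of non-uniform equilibria was added in the full version~\cite{YC}. We use no result of these papers, but we keep their plan of proving a local best-response lemma and spreading it over the grid. The estimates of the normalizing constant, and the reasons why large exponents fail and why the random network is an equilibrium, are also found there. Our first inequality says that the critical distribution dominates all the others up to logarithmic factors. This is a form of the familiar fact that the $j$-th largest probability of a distribution is at most $1/j$, which is used in universal coding~\cite{Wyner,Elias}. What we add is its combination with H\"older's inequality, and the resulting best-response condition.

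Other explanations of navigability rest on link dynamics, such as rewiring~\cite{CM,SC} or moving and forgetting~\cite{CFL}, or on games in which players buy individual links~\cite{EK,Gulyas,Alamdari,LM}. They concern different models from the one studied here.

\section{The Small-World Formation Game}\label{sec:game}

We recall the game of~\cite{YC}, and then record the one estimate on the grid that the main proof needs.

\subsection{Game Formulation}

\para{Small-world model.}
The players are the nodes of the torus $V=(\mathbb Z/n\mathbb Z)^k$, where $k\ge1$. Let $d(u,v)$ be the Manhattan distance with wrap-around, so that $1\le d(u,v)\le kn$ for $u\ne v$. Nodes at distance $1$ are \emph{neighbors}. A node $u$ with \emph{connection preference} $s\ge0$ picks $v\ne u$ as a long-range contact with probability
\[
p_u(v,s)=\frac{d(u,v)^{-s}}{c(s)},\qquad\text{where}\quad c(s)=\sum_{v\ne u}d(u,v)^{-s}.
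\]
The function $c$ is defined for all real $s$, is non-increasing, and does not depend on $u$. The mean length of a link is $D(s)=c(s-1)/c(s)$.

\para{Strategies.}
Each node $u$ selects its preference $r_u$ from $\Sigma=\{0,\gamma,2\gamma,\dots\}$, where $1/\gamma\ge2$ is an integer. Thus $k\in\Sigma$, and distinct strategies differ by at least $\gamma$. We write $\br$ for the profile and $\br_{-u}$ for the strategies of the nodes other than $u$. The constant profiles $\br\equiv k$ and $\br\equiv0$ are the \emph{navigable small world} and the \emph{random network}.

\subsection{Distance-Reciprocity Balanced Payoff}

Given $\br_{-u}$, put
\[
R_u(s)=\sum_{v\ne u}d(u,v)^{-s}\,p_v(u,r_v).
\]
If $u$ plays $s$, its \emph{reciprocity} is $\sum_{v\ne u}p_u(v,s)p_v(u,r_v)=R_u(s)/c(s)$, and its payoff is
\begin{equation}\label{eq:payoff}
\pi_u(s)=\pi_u(s,\br_{-u})=D(s)^{\alpha_u}\,\frac{R_u(s)}{c(s)}.
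\end{equation}
The tradeoff exponents $\alpha_u>0$ may differ from node to node. As in~\cite{YC}, they are model constants on which the meaning of ``sufficiently large $n$'' depends. Since the number of nodes grows with $n$, we make this precise by fixing an arbitrary interval $[\alpha_-,\alpha_+]\subset(0,\infty)$ that contains them all.

\para{Notation.}
We write $X\lesssim Y$ if $X\le Y\ln^C n$ for all $n\ge n_0$, where the positive constants $C$ and $n_0$ depend only on $k,\gamma,\alpha_-,\alpha_+$. In particular, they never depend on a node, a strategy or a profile. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

\para{The normalizing constant.}
Uniformly over all real $s\ge0$,
\begin{equation}\label{eq:c}
c(s)\approx n^{\max\{k-s,\,0\}}.
\end{equation}
Indeed, there are $O(j^{k-1})$ nodes at distance $j$ from $u$, so $c(k)=O(\sum_{j\le kn}1/j)=O(\ln n)$. For $s\ge k$ we have $1\le c(s)\le c(k)$. For $0\le s\le k$, the bound $d(u,v)\le kn$ gives $(n^k-1)(kn)^{-s}\le c(s)\le(kn)^{k-s}c(k)$.

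\section{Properties of the DRB Game}

Section~\ref{sec:eq} contains the complete proof of the main theorem. The later subsections apply the same estimates to collusion (Section~\ref{sec:collusion}) and to convergence (Section~\ref{sec:dynamics}).

\subsection{The Two Equilibria}\label{sec:eq}

A \emph{best response} of $u$ is a maximizer of $\pi_u(\cdot,\br_{-u})$ over $\Sigma$. A profile is a (pure) \emph{Nash equilibrium} if every node plays a best response, and it is \emph{strict} if these best responses are unique. We measure the incentive of $u$ to play $k$ by
\[
M_u=n^kR_u(k).
\]
Up to a logarithmic factor, this is the reciprocity that $u$ obtains by playing $k$, divided by the reciprocity $1/(n^k-1)$ of the random network.

\begin{lemma}\label{lem:key}
There is a constant $A=A(k,\gamma,\alpha_-,\alpha_+)>0$ such that, for sufficiently large $n$ and any profile, every node $u$ with $M_u\ge\ln^A n$ has $k$ as its unique best response. In particular, this holds if some neighbor of $u$ has a non-zero strategy.
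\end{lemma}

\begin{proof}
We drop the subscript $u$ from $\pi$, $R$, $M$ and $\alpha$. By~\eqref{eq:c}, we have $d(u,v)^{k-r_v}\lesssim c(r_v)$ whatever $r_v$ is. Equivalently, $p_v(u,r_v)\lesssim d(u,v)^{-k}$. Summing over $v$ gives
\begin{equation}\label{eq:R0}
R(0)\lesssim c(k)\lesssim1 .
\end{equation}
Also by~\eqref{eq:c}, we have $c(k)\approx1$ and $D(k)\approx n$, so
\begin{equation}\label{eq:pik}
\pi(k)\approx n^{\alpha}R(k).
\end{equation}

If $s\ge k+\gamma$, then $D(s)\le c(s-1)\lesssim n^{1-\gamma}$ and $R(s)/c(s)\le R(k)$. Hence
\begin{equation}\label{eq:above}
\frac{\pi(s)}{\pi(k)}\lesssim n^{-\alpha\gamma}.
\end{equation}

If $s\le k-\gamma$, then H\"older's inequality and~\eqref{eq:R0} give
\[
R(s)\le R(k)^{s/k}R(0)^{1-s/k}\lesssim R(k)^{s/k}.
\]
Since $D(s)\le kn$ and $c(s)\approx n^{k-s}$, we obtain
\begin{equation}\label{eq:below}
\frac{\pi(s)}{\pi(k)}\lesssim n^{s-k}R(k)^{s/k-1}=M^{-(k-s)/k}.
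\end{equation}

For large $n$, the ratio in~\eqref{eq:above} is less than $1$. Let $\ln^C n$ be the factor hidden in~\eqref{eq:below}, and fix $A>Ck/\gamma$. If $M\ge\ln^A n$, then the ratio in~\eqref{eq:below} is at most $(\ln n)^{C-A\gamma/k}<1$. This proves the first claim.

Finally, suppose that a neighbor $w$ of $u$ has $r_w\ge\gamma$. Its term in $R(k)$ alone gives $M\ge n^k/c(r_w)\ge n^k/c(\gamma)\approx n^{\gamma}$, so $M\ge\ln^A n$ for large $n$.
\end{proof}

We can now prove the main theorem. It comprises Theorems 3.1 and 3.2 of~\cite{YC}, the corollary between them, and the reachability statement of Theorem 3.5 there.

\begin{theorem}\label{thm:main}
For sufficiently large $n$, the $k$-dimensional DRB game has the following properties.
\begin{enumerate}
\item[(i)] The unique best response of a node $u$ to $\br_{-u}\equiv t$ is $k$ if $t>0$, and $0$ if $t=0$.
\item[(ii)] From every profile $\br\not\equiv0$, some sequence of moves, each by a single node to its unique best response, leads to $\br\equiv k$.
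\item[(iii)] The profiles $\br\equiv k$ and $\br\equiv0$ are strict Nash equilibria, and there are no other pure Nash equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $t>0$, apply Lemma~\ref{lem:key}. For $t=0$, the reciprocity of $u$ is $1/(n^k-1)$ under every strategy, so we need only show that $D(s)<D(0)$ for $s>0$. Write $d_v=d(u,v)$, and let $m=D(0)$ be the average of these distances. As $\sum_{v\ne u}(d_v-m)=0$,
\[
c(s)\bigl(D(s)-m\bigr)=\sum_{v\ne u}(d_v-m)\bigl(d_v^{-s}-m^{-s}\bigr)<0,
\]
because every term with $d_v\ne m$ is negative and the distances are not all equal.

(ii) Take a node $w$ with $r_w>0$. Let the other nodes move in order of increasing distance from $w$, and let $w$ move last. At its turn, each node has a neighbor with a non-zero strategy. By Lemma~\ref{lem:key}, it adopts or keeps $k$.

(iii) Both profiles are strict equilibria by (i). If $\br\not\equiv0$ is an equilibrium, then none of the moves in (ii) changes it, so $\br\equiv k$.
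\end{proof}

\para{Remark.}
Lemma 3.1 of~\cite{YC} is stated for all nodes $u$ within a constant distance $\delta$ of a node $w$ whose strategy is at least $k$, or is positive and maximal. Our condition gives this conclusion for any $u\ne w$ and any positive $r_w$ bounded by a constant, since $M_u\ge n^k\delta^{-k-r_w}/c(\gamma)$. Some such restrictions are necessary. If $w$ is the only non-zero node, its own best response is $0$. If in addition $r_w$ is huge, then $w$ almost never links to a node at distance $2$, and that node prefers $0$ to $k$. None of our theorems needs the unrestricted statement.

\subsection{Stability under Collusion}\label{sec:collusion}

A profile is a \emph{$t$-strong Nash equilibrium} if no coalition of at most $t$ nodes can change its strategies so that no member loses and some member gains. It is a \emph{strong Nash equilibrium} if this holds with $t=|V|$. The next statement combines Theorems 3.3 and 3.4 of~\cite{YC}.

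\begin{theorem}\label{thm:strong}
For sufficiently large $n$, the navigable small world is a strong Nash equilibrium, while the random network is not a $2$-strong Nash equilibrium.
\end{theorem}

\begin{proof}
In every profile, $R_u(s)\le R_u(0)\lesssim1$ by~\eqref{eq:R0}. So~\eqref{eq:payoff} and~\eqref{eq:c} give $\pi_u(s)\lesssim n^{\alpha_u-\gamma}$ for $s<k$, and $\pi_u(s)\lesssim n^{\alpha_u-\alpha_u\gamma}$ for $s>k$. On the other hand, if a neighbor of $u$ plays $k$, then $R_u(k)\ge1/c(k)$, and $\pi_u(k)\gtrsim n^{\alpha_u}$ by~\eqref{eq:pik}.

Thus $u$ earns strictly more in any profile where it and a neighbor play $k$ than in any profile where it does not play $k$. Hence every node that takes part in a move away from $\br\equiv k$ by changing its strategy loses, and two neighbors that switch together from $\br\equiv0$ to $k$ both gain.
\end{proof}

\subsection{Convergence of Best Response Dynamics}\label{sec:dynamics}

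In an \emph{asynchronous step}, one node moves to a best response to the current profile. In a \emph{synchronous step}, all nodes do so at once. Ties may be broken arbitrarily. For large $n$ a best response always exists, because by~\eqref{eq:above} only the finitely many strategies $s\le k$ can be optimal.

We first improve the bound of $k\lfloor n/2\rfloor$ synchronous steps in Theorem 3.5 of~\cite{YC}.

\begin{theorem}\label{thm:sync}
For sufficiently large $n$, synchronous best response dynamics lead from every profile $\br\not\equiv0$ to $\br\equiv k$ within $O(\ln^{A+2}n)$ steps, where $A$ is the constant of Lemma~\ref{lem:key}.
\end{theorem}

\begin{proof}[Proof (sketch)]
After two steps, all nodes of some ball play $k$. By Lemma~\ref{lem:key}, the radius of this ball then doubles at each step until it is about $n/\ln^{A+2}n$, and grows by that amount at each later step. Appendix~\ref{app:sync} gives the full proof.
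\end{proof}

Next we show that one round suffices when a sparse random set of nodes holds bounded non-zero strategies.

\begin{theorem}\label{thm:perturb}
Fix $\beta>0$ and $0\le\lambda<\frac{k\gamma}{2(k+\beta)}$, and let $n$ be sufficiently large, depending also on $\beta$ and $\lambda$. Let $W\subseteq V$ contain each node independently with probability at least $n^{-\lambda}$. With probability at least $1-1/n$, every profile with $0<r_w\le\beta$ for all $w\in W$ turns into $\br\equiv k$ after one synchronous step, and also after any sequence of asynchronous steps in which every node moves.
\end{theorem}

\begin{proof}[Proof (sketch)]
With high probability, every node $u$ is close enough to a member of $W$ for that member alone to give $M_u\gtrsim n^{\gamma/2}$. This remains true after the member has moved to $k$. Appendix~\ref{app:perturb} gives the full proof.
\end{proof}

The two perturbation theorems of~\cite{YC}, stated there for $k>1$, arise as special cases.
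\begin{itemize}
\item \emph{The navigable small world recovers} (Theorem 3.6 there). Start from $\br\equiv k$, and perturb each node independently, to an arbitrary strategy, with probability at most $1-n^{-\varepsilon}$, where $0<\varepsilon<\gamma/4$ is fixed. Take $W$ to be the set of unperturbed nodes, $\beta=k$ and $\lambda=\varepsilon$.
\item \emph{The random network becomes navigable} (Theorem 3.7 there). Start from $\br\equiv0$, and perturb each node independently, to a strategy in $(0,\beta]$, with probability at least $n^{-(k-1)\varepsilon/(k+\beta)}$, where $0<\varepsilon<\gamma/2$ is fixed. Take $W$ to be the set of perturbed nodes and $\lambda=(k-1)\varepsilon/(k+\beta)$.
\end{itemize}
Our threshold on $n$ depends on $\beta$ and on the range of the tradeoff exponents. The statements in~\cite{YC} do not list this dependence, although the constants in their proofs have it too.

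\section{Discussion and Future Work}

The proof explains why the equilibria are $0$ and $k$. Up to logarithmic factors, the link length $D(s)$ is constant on $[0,k]$, and the reciprocity is the log-convex function $n^{s-k}R_u(s)$, whose maximum lies at an endpoint. The endpoint $0$ never yields much more reciprocity than the random network does. So the endpoint $k$ wins as soon as it beats that baseline by a polylogarithmic factor.

Like the original proof, ours is asymptotic and uses the gap $\gamma$ between strategies. We have not revisited the welfare bounds or the experiments of~\cite{YC}. We also made no attempt to optimize $A$, and it would be interesting to determine the true worst-case number of synchronous steps.

\appendix

\section{Proof of Theorem~\ref{thm:sync}}\label{app:sync}

Let $B(x,\ell)=\{v\in V:d(x,v)\le\ell\}$. For real $1\le\ell<n$, this ball has at least two nodes and contains the box $x+\{0,\dots,\lfloor\ell/k\rfloor\}^k$. So for every node $u$,
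\begin{equation}\label{eq:ball}
|B(x,\ell)\setminus\{u\}|\ge\tfrac12(\ell/k)^k .
\end{equation}

Put $L=\lfloor n/\ln^{A+2}n\rfloor$. Suppose that all nodes of $B(x,\ell)$ play $k$, where $1\le\ell\le L$. A node $u\in B(x,2\ell)$ is within distance $3\ell$ of each of them. Hence
\[
M_u\ge n^k\cdot\tfrac12(\ell/k)^k\cdot\frac{(3\ell)^{-2k}}{c(k)}
=\Omega\!\left(\frac{(n/\ell)^k}{\ln n}\right)=\Omega(\ln^{A+1}n).
\]
By Lemma~\ref{lem:key}, all nodes of $B(x,2\ell)$ play $k$ after the next step.

Now let $r_w>0$ in the initial profile. After one step, all neighbors of $w$ play $k$, and there are at least two of them. Each $u\in B(w,1)$ is within distance $2$ of such a neighbor other than itself, so $M_u\ge n^k2^{-2k}/c(k)$. Thus all nodes of $B(w,1)$ play $k$ after two steps.

Suppose that all nodes of $B(w,\rho)$ play $k$, for an integer $\rho\ge1$, and let $\ell=\min\{\rho,L\}$. The balls $B(x,\ell)$ with $x\in B(w,\rho-\ell)$ lie inside $B(w,\rho)$. The corresponding balls $B(x,2\ell)$ cover $B(w,\rho+\ell)$, as one sees by following shortest paths from $w$. So one step takes the radius from $\rho$ to $\rho+\min\{\rho,L\}$. It reaches $kn$, and the ball is all of $V$, after at most
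\[
2+\lceil\log_2L\rceil+\lceil kn/L\rceil=O(\ln^{A+2}n)
\]
steps in total. \qed

\section{Proof of Theorem~\ref{thm:perturb}}\label{app:perturb}

Put $\theta=\frac{\gamma}{2(k+\beta)}$, so that $\lambda<k\theta$ and $2k\theta\le\gamma$. By~\eqref{eq:ball} and a union bound, the probability that $W$ misses $B(u,n^\theta)\setminus\{u\}$ for some $u$ is at most
\[
n^k\exp\bigl(-\tfrac12k^{-k}n^{k\theta-\lambda}\bigr)\le1/n
\]
for large $n$. Assume that $W$ meets all these sets.

Call a profile \emph{good} if $r_w\in(0,\beta]\cup\{k\}$ for all $w\in W$. Given a good profile and a node $u$, choose $w\in W\setminus\{u\}$ with $d(u,w)\le n^\theta$. Keeping only the term of $w$ in $R_u(k)$ and using~\eqref{eq:c}, we get
\[
M_u\ge
\begin{cases}
n^{k-\theta(k+\beta)}/c(\gamma)\gtrsim n^{\gamma/2}&\text{if }0<r_w\le\beta,\\[2pt]
n^{k-2k\theta}/c(k)\gtrsim n^{k-\gamma}\ge n^{\gamma/2}&\text{if }r_w=k.
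\end{cases}
\]
By Lemma~\ref{lem:key}, every node has $k$ as its unique best response in a good profile. The initial profile is good, and moving nodes to $k$ keeps it good. Therefore every node plays $k$ from its first move onward, in both the synchronous and the asynchronous dynamics. \qed

\end{document}
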